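\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A short proof of the moment approximation for random sums of free variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bose and Vishwakarma considered the sum of an independent random number of free, identically distributed, self-adjoint variables. They approximated the joint moments of the standardized sum and its index, assuming that the variance $\sigma_n^2$ of the sum diverges and that the suitably normalized index has bounded moments of every order. We give a short proof of their theorem. A single polynomial identity covers both centered and non-centered summands. No estimate over partitions is needed, nor is the free central limit theorem. Under the same hypotheses, the identity improves the error from $o(1)$ to $O(1/\sigma_n)$, which is in general the best possible order.
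\end{abstract}

\noindent\textbf{AMS Subject Classification [2020]} Primary 46L54; Secondary 60F05.

\noindent\textbf{Keywords:} random sum, free independence, free cumulants, moments, semi-circle variable.

\section{Introduction}\label{intro}

Consider a sum of $N_n$ independent, identically distributed random variables (rvs), where the index $N_n$ is itself an rv, independent of the summands. Suppose that all variances are finite, that the summands have non-zero mean, and that the variance $\sigma_n^2$ of the sum diverges. By a theorem of Robbins \cite{Robbins}, the characteristic function of the standardized sum then differs by $o(1)$ from that of
\[
\delta_n\tilde N_n+\sqrt{1-\delta_n^2}\,Z.
\]
Here $\tilde N_n$ is the standardized index, $Z$ is an independent standard Gaussian rv, and $\delta_n^2$ is the share of $\sigma_n^2$ that is due to the index. For centered summands, scale mixtures of Gaussian laws appear instead.

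Bose and Vishwakarma \cite[Theorem 4.2]{BV} proved a counterpart for free, identically distributed summands in a non-commutative probability space (NCP), under moment conditions of all orders on $N_n$. Joint moments take the place of characteristic functions, and a semi-circle variable takes the place of $Z$. Theirs is the only earlier proof that we know of. It compares the random sum with a sum of deterministic length $\lfloor \mathbb{E}N_n\rfloor$. The difference is expanded over non-crossing partitions, which are sorted by their singleton blocks and estimated by counting blocks. The free central limit theorem (clt) is then applied to the deterministic sum. The centered case uses a second comparison and a second estimate.

We show that these steps can be omitted. Given $N_n$, each free cumulant of the standardized sum is a fixed polynomial in $h=1/\sigma_n$ and two rvs with bounded moments. The same is therefore true of each moment. Putting $h=0$ in that polynomial gives exactly the required approximation, so the error is divisible by $h$.

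The ingredients are known. Conditioning on the index and computing the conditional free cumulants already occur in \cite[Remark 3.1 and Section 5]{BV}. The vanishing of higher cumulants under scaling is the usual route to the free clt, going back to Voiculescu \cite{V85,V86}; the combinatorial form of free cumulants is due to Speicher \cite{Speicher}. Hasebe and Saigo \cite[Sections 3 and 5]{HS}, following Lehner \cite{Lehner}, work with cumulants only through their behavior under sums and scaling and their polynomial relation to moments, and we do the same. For classical rvs, rates of convergence of moments are derived from cumulants in \cite{EK}. What we add is the choice of variables (\ref{variance}), which lets the usual scaling argument prove both cases of the random sum theorem directly.

Section \ref{pre} lists the facts about free cumulants that we use. The theorem is stated in Section \ref{statement} and proved in Section \ref{proofsec}. Section \ref{other} carries the proof over to independent and half independent summands. Section \ref{examples} has two examples, one of which shows that the rate is sharp.

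\section{Preliminaries}\label{pre}

\noindent\textbf{Non-commutative probability.} By an NCP $(\mathcal{A},\varphi)$ we mean a unital complex $*$-algebra with a linear functional satisfying $\varphi(1_\mathcal{A})=1$. It is a $*$-probability space if $\varphi$ is positive, that is, $\varphi(a^*a)\ge0$ for all $a$. We identify a scalar $x$ with $x1_\mathcal{A}$. For freeness and other background, see \cite{NS}.
\vskip5pt

\noindent\textbf{Moments and free cumulants.} Write $NC(m)$ for the set of non-crossing partitions of $\{1,\dots,m\}$. Put $M_0=1$ and
\[
M_m(t_1,t_2,\dots)=\sum_{\pi\in NC(m)}\ \prod_{V\in\pi}t_{|V|},\qquad m\ge1.
\]
This is $t_m$ plus a polynomial in $t_1,\dots,t_{m-1}$. So the equations
\begin{equation}\label{mc}
\varphi(a^m)=M_m\big(\kappa_1(a),\kappa_2(a),\dots\big),\qquad m\geq 1,
\end{equation}
determine numbers $\kappa_j(a)$, the free cumulants of $a$. We use freeness only through their additivity \cite[Lectures 11 and 12]{NS}: if $a_1,\dots,a_k$ are free, then
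\begin{equation}\label{add}
\kappa_j(a_1+\dots+a_k)=\kappa_j(a_1)+\dots+\kappa_j(a_k),\qquad j\ge1.
\end{equation}
A scalar $x$ is free from every variable and has free cumulants $x,0,0,\dots$. Hence, by (\ref{mc}) and (\ref{add}), for scalars $\lambda$ and $x$,
\begin{equation}\label{affine}
\kappa_1(\lambda a+x)=\lambda\kappa_1(a)+x,\qquad \kappa_j(\lambda a+x)=\lambda^j\kappa_j(a)\quad (j\ge2).
\end{equation}

A standard semi-circle variable $s$ has the moments of the density $\sqrt{4-t^2}/(2\pi)$ on $[-2,2]$. Its $m$th moment is the number of non-crossing pairings of $m$ points \cite[Lectures 2 and 8]{NS}, which is $M_m(0,1,0,\dots)$. So its free cumulants are $0,1,0,0,\dots$, and (\ref{affine}) gives
\begin{equation}\label{semi}
\varphi\big[(x+\sqrt u\,s)^m\big]=M_m(x,u,0,0,\dots),\qquad x\in\mathbb{R},\ u\ge0.
\end{equation}

\noindent\textbf{Random indices.} We follow the conventions of \cite[Section 3]{BV}. Let $N$ be an rv with values in $\{0,1,2,\dots\}$, and let $b_0,b_1,\ldots\in\mathcal{A}$. Then $\varphi(b_N)$ and $\kappa_j(b_N)$ denote the rvs that equal $\varphi(b_k)$ and $\kappa_j(b_k)$ on $\{N=k\}$. We put
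\[
\tilde\varphi(b_N):=\mathbb{E}\,\varphi(b_N)=\sum_{k\ge0}\mathbb{P}\{N=k\}\,\varphi(b_k)
\]
whenever the series converges absolutely. This formula is what independence of $N$ and $\mathcal{A}$ means. Likewise, $s$ is independent of $N$ if it commutes with $N$ and $\tilde\varphi(N^is^j)=\mathbb{E}[N^i]\,\varphi(s^j)$ for all $i,j\geq0$.

\section{Standardized random sums of free variables}\label{statement}

Let $a_1,a_2,\dots$ be free, identically distributed, self-adjoint variables, with mean $\alpha=\varphi(a_1)$ and variance $\theta^2=\kappa_2(a_1)$. Write $\mathcal{S}_k=a_1+\dots+a_k$ and $\mathcal{S}_0=0$. Let $N_n$, $n\ge1$, be non-negative integer valued rvs, independent of $\{a_i\}$, with all moments finite. Put $\eta_n=\mathbb{E}N_n$ and $\gamma_n^2=\mathbb{V}\mathrm{ar}(N_n)$.

Since $\varphi(\mathcal{S}_k)=k\alpha$ and $\varphi(\mathcal{S}_k^2)=k\theta^2+k^2\alpha^2$, the random sum $\mathcal{S}_{N_n}$ has mean $\eta_n\alpha$ under $\tilde\varphi$, and variance
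\[
\sigma_n^2=\eta_n\theta^2+\gamma_n^2\alpha^2.
\]
To standardize it we need $\sigma_n>0$, which is assumed throughout. Set
\[
\tilde{\mathcal{S}}_{N_n}=\frac{\mathcal{S}_{N_n}-\eta_n\alpha}{\sigma_n},\qquad
\tilde N_n=\frac{N_n-\eta_n}{\gamma_n},\qquad
\delta_n=\frac{\gamma_n\alpha}{\sigma_n}.
\]
Thus $\delta_n$ carries the sign of $\alpha$, and
\begin{equation}\label{delta}
\delta_n\tilde N_n=\frac{\alpha(N_n-\eta_n)}{\sigma_n},\qquad 1-\delta_n^2=\frac{\eta_n\theta^2}{\sigma_n^2}.
\end{equation}
When $\gamma_n=0$, the first formula serves as the definition of $\delta_n\tilde N_n$.

\begin{theorem}\label{main}
In the setting above, let $(\mathcal{A},\varphi)$ be a $*$-probability space, or any NCP in which $\alpha$ is real and $\theta^2>0$. Let $s$ be a standard semi-circle variable independent of $N_n$, and fix integers $m,l\ge0$.
\vskip5pt

\noindent(i) If $\alpha\ne0$, $\sigma_n\to\infty$, and $\mathbb{E}|N_n-\eta_n|^k=O(\sigma_n^k)$ for every $k\in\mathbb{N}$, then
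\[
\tilde\varphi\big[\tilde{\mathcal{S}}_{N_n}^m(\delta_n\tilde N_n)^l\big]
=\tilde\varphi\Big[\big(\delta_n\tilde N_n+\sqrt{1-\delta_n^2}\,s\big)^m(\delta_n\tilde N_n)^l\Big]+O(1/\sigma_n).
\]

\noindent(ii) If $\alpha=0$, $\eta_n\to\infty$, and $\limsup_n\mathbb{E}[(N_n/\eta_n)^k]<\infty$ for every $k\in\mathbb{N}$, then $\sigma_n=\theta\sqrt{\eta_n}\to\infty$ and
\[
\tilde\varphi\Big[\tilde{\mathcal{S}}_{N_n}^m\Big(\frac{N_n}{\eta_n}\Big)^l\Big]
=\mathbb{E}\Big[\Big(\frac{N_n}{\eta_n}\Big)^{l+\frac m2}\Big]\varphi(s^m)+O(1/\sigma_n).
\]
\end{theorem}

\begin{remark}
This is Theorem 4.2 of \cite{BV}, with $O(1/\sigma_n)$ in place of $o(1)$. Part (i) there also lists the hypothesis $\eta_n\to\infty$, which we do not use. The proof in \cite{BV} divides by $\theta$, and so takes $\theta^2>0$ implicitly. We allow $\theta=0$ in (i) when $\varphi$ is positive. Without positivity that case can fail; see Example \ref{degenerate}.
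\end{remark}

\section{Proof of Theorem \ref{main}}\label{proofsec}

\begin{proof}[\textbf{Proof of (i) and (ii)}]
Put $h_n=1/\sigma_n$, $X_n=\alpha(N_n-\eta_n)/\sigma_n$, and
\[
(U_n,\,c)=
\begin{cases}
(1-\delta_n^2,\ \theta^2/\alpha)&\text{in case (i)},\\[2pt]
(N_n/\eta_n,\ 0)&\text{in case (ii)}.
\end{cases}
\]
In (i) we have $0\le U_n\le1$, and in (ii) we have $X_n=0$. So in both cases the hypotheses say that $h_n\to0$ and that every absolute moment of $X_n$ and of $U_n$ is bounded in $n$. Moreover,
\begin{equation}\label{variance}
\frac{\theta^2N_n}{\sigma_n^2}=U_n+c\,h_nX_n,
\end{equation}
by (\ref{delta}) in case (i), and because $\sigma_n^2=\theta^2\eta_n$ in case (ii).

Choose constants $c_2=1,c_3,c_4,\dots$ with $\kappa_j(a_1)=c_j\theta^2$ for $j\ge2$. This is possible even if $\theta=0$. Indeed, $\varphi$ is then positive, so the Cauchy--Schwarz inequality gives $|\varphi[(a_1-\alpha)^j]|^2\le\theta^2\varphi[(a_1-\alpha)^{2j-2}]=0$ for all $j\ge1$, and hence $\kappa_j(a_1)=0$ for $j\ge2$.

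Apply (\ref{add}) and (\ref{affine}) on each event $\{N_n=k\}$, and then use (\ref{variance}). This gives $\kappa_1(\tilde{\mathcal{S}}_{N_n})=X_n$ and
\begin{equation}\label{cumulants}
\kappa_j(\tilde{\mathcal{S}}_{N_n})=\frac{N_n\kappa_j(a_1)}{\sigma_n^j}=c_jh_n^{j-2}\,(U_n+c\,h_nX_n),\qquad j\ge2.
\end{equation}
By (\ref{mc}), therefore, $\varphi(\tilde{\mathcal{S}}_{N_n}^m)=F_m(X_n,U_n,h_n)$, where
\[
F_m(x,u,h):=M_m\big(x,\ u+chx,\ c_3h(u+chx),\ c_4h^2(u+chx),\ \dots\big)
\]
is a polynomial that does not depend on $n$. Write
\[
F_m(x,u,h)=F_m(x,u,0)+h\,G_m(x,u,h),
\]
with $G_m$ a polynomial. Since $F_m(x,u,0)=M_m(x,u,0,0,\dots)$, formula (\ref{semi}) yields the following identity between rvs:
\begin{equation}\label{identity}
\varphi(\tilde{\mathcal{S}}_{N_n}^m)=\varphi\big[(X_n+\sqrt{U_n}\,s)^m\big]+h_n\,G_m(X_n,U_n,h_n).
\end{equation}

Multiply (\ref{identity}) by $X_n^l$ in case (i), or by $U_n^l$ in case (ii), and take expectations. The last term contributes $O(h_n)$, because $h_n$ is bounded and
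\[
\mathbb{E}|X_n^pU_n^q|\le\big(\mathbb{E}X_n^{2p}\ \mathbb{E}U_n^{2q}\big)^{1/2}=O(1)
\]
for all integers $p,q\geq0$. The other two terms are those in the theorem: in (i), $X_n=\delta_n\tilde N_n$ and $U_n=1-\delta_n^2$, while in (ii), $X_n=0$ and $U_n=N_n/\eta_n$.
\end{proof}

\begin{remark}
The introduction of \cite{BV} also mentions free summands that are not identically distributed. Suppose they share a real mean $\alpha$ and a variance $\theta^2>0$, and that $\sup_i|\varphi(a_i^j)|<\infty$ for each $j$. Then Theorem \ref{main} remains true. In (\ref{cumulants}), replace $c_j$ for $j\ge3$ by the average of $\kappa_j(a_i)/\theta^2$ over $i\le N_n$, taken to be $0$ if $N_n=0$. For each $j$, this rv is bounded uniformly in $n$. The constants $c_3,c_4,\dots$ enter $G_m$ polynomially and are absent from $F_m(x,u,0)$, so the rest of the proof is unchanged.
\end{remark}

\section{Independent and half independent summands}\label{other}

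Section 6 of \cite{BV} states two analogues of the theorem and omits their proofs. Both follow from the argument of Section \ref{proofsec}, which uses nothing about free cumulants beyond (\ref{mc})--(\ref{semi}). In each case, all hypotheses of Theorem \ref{main} other than freeness are kept.
\vskip5pt

\noindent\textbf{Independent variables.} Let the $a_i$ be commuting and independent. Define $M_m$ by summing over all partitions. Then (\ref{mc}) defines the classical cumulants, which satisfy (\ref{add}) and (\ref{affine}), and (\ref{semi}) holds for a standard Gaussian variable $z$. So Theorem \ref{main} holds with $z$ in place of $s$.
\vskip5pt

\noindent\textbf{Half independent variables.} Let the $a_i$ be half independent in the sense of \cite{BHS}. The odd moments of the $a_i$ and of their sums vanish. Hence $\alpha=0$, only case (ii) arises, and (\ref{affine}) and (\ref{semi}) are needed only for $x=0$. Define $M_m$ by summing over the partitions in which each block has as many odd elements as even ones. Then (\ref{mc}) defines the half cumulants, those of odd order being zero. They are homogeneous by definition, and they satisfy (\ref{add}) by \cite{BHS}.

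A standard symmetrized Rayleigh variable $r_S$ has density $|t|e^{-t^2}$. Its odd moments vanish, and its moment of order $2p$ is $p!=M_{2p}(0,1,0,\dots)$. This gives (\ref{semi}) for $r_S$ at $x=0$. So Theorem \ref{main}(ii) holds with $r_S$ in place of $s$.

\section{Two examples}\label{examples}

The summands are again free and identically distributed.

\begin{example}
Take $m=3$ and $l=0$. As $M_3=t_1^3+3t_1t_2+t_3$, we have $G_3=3cx^2+c_3(u+chx)$. In both parts of Theorem \ref{main}, the error is thus exactly
\[
h_n\,\mathbb{E}\,G_3(X_n,U_n,h_n)=\frac{3\alpha\theta^2\gamma_n^2+\kappa_3(a_1)\eta_n}{\sigma_n^3}.
\]
This agrees with the third moment computed in \cite[Section 5]{BV}. Now let $N_n$ be Poisson with mean $n$. Then $\eta_n=\gamma_n^2=n$ and $\mathbb{E}|N_n-n|^k=O(n^{k/2})$, so the hypotheses on $N_n$ hold. The error equals
\[
\frac{3\alpha\theta^2+\kappa_3(a_1)}{\theta^2+\alpha^2}\cdot\frac1{\sigma_n}.
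\]
Hence the order $1/\sigma_n$ cannot be improved in general, in either part.
\end{example}

\begin{example}\label{degenerate}
Let the $a_i$ have free cumulants $1,0,1,0,0,\dots$. Such variables exist in a free product of copies of $\mathbb{C}[t]$, with a functional that is not positive. Here $\alpha=1$ and $\theta=0$. Let $N_n$ take the values $n^3\pm n$ with probability $1/2$ each. Then $\eta_n=n^3$, $\sigma_n=n$ and $\delta_n=1$, and the conditions on $N_n$ in part (i) hold. However,
\[
\tilde\varphi(\tilde{\mathcal{S}}_{N_n}^3)=\mathbb{E}\tilde N_n^3+\frac{\eta_n}{\sigma_n^3}=1,
\]
whereas the proposed approximation is $\mathbb{E}\tilde N_n^3=0$. So positivity cannot be dropped when $\theta=0$.
\end{example}

\end{document}
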